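\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vech}{vech}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\oH}{\overline{H}}
\newcommand{\wt}{\widetilde}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\begin{document}

\title{A short proof of the uniform validity of Quasi LM tests for the panel AR(1) model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent JEL classification: C12, C13, C23.

\begin{abstract}
The main theorem of Kruiniger (2025) says that Quasi Lagrange Multiplier (QLM) tests for the panel AR(1) model that are built on the expected Hessian have uniformly correct asymptotic size, although the information matrix is singular at the unit root. We give a short, self-contained proof. The efficient score for the autoregressive parameter is exactly a weighted sum of the Ahn--Schmidt moment functions. Up to a factor that cancels from the test statistic, the weights are polynomials in the restricted estimator. One nondegenerate central limit theorem and a conditioning argument then handle all parameter sequences together. The proof also shows that robustness to misspecification rests on an orthogonality condition. We verify it for independent non-normal errors, and show by example that it cannot simply be dropped. The same representation gives the power envelope of the test in a few lines.
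\end{abstract}

\section{Introduction}

This paper gives a simple proof of Theorem 4 of Kruiniger (2025, henceforth K2025).\footnote{Theorem numbers and comments on proofs refer to the version of 12 December 2025. A later version adds covariates, which are not considered here.} That theorem concerns QLM tests of linear hypotheses that fix the autoregressive parameter $\rho$ of a panel AR(1) model with random effects (RE) or fixed effects (FE). It asserts that the null rejection probability tends to the nominal level uniformly around the point $\theta_*$ where $\rho=1$ and the error variances are constant over time.

At $\theta_*$ the information matrix is singular and the Quasi ML estimator (QMLE) of $\rho$ converges at rate $N^{1/4}$, cf.\ Rotnitzky et al.\ (2000) and Kruiniger (2013). Bottai (2003) and Ekvall and Bottai (2022) proved that score tests are uniformly valid near such points when no nuisance parameter is estimated. Shedden and Ekvall (2026) allow for nuisance parameters, but assume that the efficient information is stable when they are replaced by estimates. In the present model this fails close to $\theta_*$.

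The proof in K2025 expands the restricted estimator and the score in terms of the inverse of the expected Hessian, which is unbounded near $\theta_*$. It appeals to de l'H\^opital's rule, needs a separate limit argument at $\theta_*$, and works under conditions on five derivatives of the likelihood.

Our approach removes the singular matrix by algebra, before any limit is taken. For $H_0:\rho=a$ we show that
\begin{equation}\label{idea}
QLM=\frac{(\sum_i c'm_i)^2}{\sum_i(c'm_i)^2},
\end{equation}
where $m_i$ is the vector of moment functions of Ahn and Schmidt (1995) at $\rho=a$, and $c$ is a polynomial function of the restricted QMLE. The $m_i$ involve no estimated parameter and have a nonsingular covariance matrix. Weak identification only makes $c$ short, and the length of $c$ cancels. Its direction may remain random in the limit, but this is harmless if it is independent of the limit of $N^{-1/2}\sum_i m_i$. Any further restrictions in $H_0$ contribute a regular term.

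The conditions of K2025 are written for a likelihood that is the density of the data. In that setting we prove the theorem in full, and on arbitrary compact sets of interior parameter values. K2025 also intends the theorem for non-normal and heterogeneous data. We prove it for all such data under an orthogonality condition, and verify what is needed for independent errors with arbitrary distributions and multiplicative heteroskedasticity. Without any such condition the statement is false (Proposition~\ref{counter}). The argument in K2025 misses this because it treats the direction of $c$ as nonrandom.

Several ingredients are borrowed. The efficient score goes back to Neyman (1959). Links between the likelihood and the Ahn--Schmidt moments are discussed in K2025 and Alvarez and Arellano (2022). Conditioning on an asymptotically independent direction is the idea of Kleibergen (2005). The use of subsequences follows Andrews and Guggenberger (2017) and Andrews et al.\ (2020). Dufour et al.\ (2013) rescale polynomials at a fixed singular point to study Wald tests. The cumulant argument for non-normal errors is familiar from Browne and Shapiro (1988) and Amemiya and Anderson (1990).

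Section 2 sets out the model, section 3 states the results on size and power, and section 4 concludes. All proofs are in the appendix. The proof of the theorem of K2025 consists of Lemma~\ref{rep} and the proof of Theorem~\ref{seq}.

\section{The panel AR(1) model}

For $i=1,\dots,N$ and $t=2,\dots,T$, with $T\ge4$ fixed, let
\[
y_{i,t}=\rho y_{i,t-1}+(1-\rho)\mu_i+\varepsilon_{i,t}.
\]
Put $n=T-1$, $x_i=y_{i,1}$, $\wt y_i=(y_{i,2}-x_i,\dots,y_{i,T}-x_i)'$ and $\varepsilon_i=(\varepsilon_{i,2},\dots,\varepsilon_{i,T})'$. Rows and columns of $n\times n$ matrices are numbered $1,\dots,n$. Let $\iota$ be the $n$-vector of ones, and let $L$ be the lag matrix, which has ones just below the diagonal and zeros elsewhere. Writing $(1-\rho)(\mu_i-x_i)=p_0x_i+\xi_i$, we get
\[
(I-\rho L)\wt y_i=p_0x_i\iota+\xi_i\iota+\varepsilon_i .
\]
In the RE model $p_0$ makes $\xi_i$ orthogonal to $x_i$. In the FE model $p_0=0$. We present the RE case. For the FE case, delete the parameter $p$ and all terms and conditions involving $x_i$ from here on.

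\subsection{The likelihood}

We use the parametrization of K2025 without its subscript $n$. Thus $\theta=(r,d')'$ with $d=(v,z_1,\dots,z_n,p)'$ and, up to a constant,
\begin{gather*}
l_i(\theta)=-\tfrac12\ln\det\Phi-\tfrac12u_i(\theta)'\Phi^{-1}u_i(\theta),\qquad
u_i(\theta)=(I-rL)\wt y_i-px_i\iota,\\
\Phi=\Psi+\omega\iota\iota',\qquad \Psi=\diag(\psi_1,\dots,\psi_n),\qquad \psi_j=rz_j,\qquad \omega=rz_1(v+1-r).
\end{gather*}
The points $\theta_*=(1,d_*')'=(1,0,\sigma^2\iota',0)'$, $\sigma^2>0$, lie on a line $\Theta_*$. Let $\cO$ be the open set where $\Phi$ and $\Psi$ are positive definite. Let $\cL$ be the linear space spanned by $\iota\iota'$ and the diagonal matrices. On $\cO$ and for fixed $r$, the map $(v,z)\mapsto\Phi\in\cL$ is one-to-one and has an invertible derivative.

We write $E_\theta$ and $\Var_\theta$ for moments computed as if $u_i(\theta)$ were $N(0,\Phi)$ given $x_i$, with $Ex_i^2=\tau$. The expected Hessian is $\oH(\theta)=-\Var_\theta(\partial l_i/\partial\theta)$. The nuisance score is $s_i(\theta)=\partial l_i/\partial d$, and $\cI(\theta)=\Var_\theta(s_i)$. In the test statistic, $\tau$ may be replaced by $N^{-1}\sum_ix_i^2$.

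The Ahn--Schmidt moment functions are the quadratic forms
\begin{equation}\label{AS}
f(x,u)=u'Cu+x\,h'u,\qquad C=C',\quad \tr(CM)=0\ \text{ for all }M\in\cL,\quad h'\iota=0 .
\end{equation}
The condition on $C$ says that its diagonal is zero and $\iota'C\iota=0$. Fix a basis of this linear space of forms, and let $m_i(r)$ be the vector of its values at $(x_i,(I-rL)\wt y_i)$.

\subsection{Restricted QML estimation}

Let $\theta_0=(\rho,\delta')'$ be the true value. The hypothesis is $H_0:A\theta_0=a$, where $A$ is a fixed matrix with $J$ linearly independent rows, the first being $(1,0')$. Row operations change neither $H_0$ nor the statistics below, so we take $A=\diag(1,A_2)$. Put
\[
b_i(\theta)=A_2\cI(\theta)^{-1}s_i(\theta),
\]
which is absent if $J=1$. The restricted QMLE $\wt\theta=(\wt r,\wt d')'$ maximizes $\sum_il_i(\theta)$ subject to $A\theta=a$ over a compact set $\Theta$ on which $\Phi$ is positive definite.

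Fix $K,\epsilon>0$ and a compact set $\Theta_0\subset\cO\cap\operatorname{int}\Theta$. A \emph{null distribution} is a distribution of the sample that satisfies the following conditions, and it is tested with $a=A\theta_0$. Here $u_i,m_i,s_i,b_i$ are evaluated at $\theta_0$.

\begin{description}
\item[(R1)] $\theta_0\in\Theta_0$. The $(x_i,u_i)$ are independent across $i$, with $E\|(x_i,u_i')\|^{4+\epsilon}\le K$, $Ex_i^2=\tau\ge1/K$ and $Ex_iu_i=0$. The matrices $\Phi_i=Eu_iu_i'$ lie in $\cL$ and have average $\Phi(\theta_0)$.
\item[(R2)] The eigenvalues of $N^{-1}\sum_i\Var((m_i',s_i')')$ are at least $1/K$.
\item[(R3)] $Eb_i=0$ for each $i$.
\end{description}

Condition (R2) does not involve the score for $r$ and does not restrict the strength of identification. Condition (R3) is automatic if $J=1$ or if the $\Phi_i$ are equal. It is the centering $E(S_{N,i})=0$ used in the proof in K2025.

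If the likelihood is correctly specified, the matrix in (R2) is positive definite and continuous in $(\theta_0,\tau)$, so (R2) holds for large $K$ by compactness. The conditions then require nothing of the data in the FE case. In the RE case they require only that $\tau>0$ and that $x_i$ has a moment of order above four. These two facts follow from conditions (A7) and (A6) of K2025, as $\partial^2l_i/\partial p^2$ is proportional to $x_i^2$.

\section{Likelihood based tests}

For vectors $g_1,\dots,g_N$ let
\[
Q(g_i)=\Big(\sum_ig_i\Big)'\Big(\sum_ig_ig_i'\Big)^{-1}\Big(\sum_ig_i\Big).
\]
This is unchanged if all $g_i$ are multiplied by the same invertible matrix, random or not. The statistic of K2025 is
\begin{equation}\label{qlm}
QLM=Q\big(A\oH(\wt\theta)^{-1}\,\partial l_i(\wt\theta)/\partial\theta\big)\qquad\text{if }\wt\theta\notin\Theta_*.
\end{equation}
If $\wt\theta\in\Theta_*$ it is
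\begin{equation}\label{qlm1}
QLM=Q\left(A\mathcal H^{-1}\begin{pmatrix}\frac12l_{i,rr}\\ s_i\end{pmatrix}\right),\qquad
\mathcal H=E_{\wt\theta}\begin{pmatrix}\frac1{12}l_{i,rrrr}&\frac12l_{i,rrd}'\\[2pt] \frac12l_{i,rrd}&l_{i,dd'}\end{pmatrix},
\end{equation}
where subscripts denote derivatives at $\wt\theta$.

Naturally we consider only hypotheses for which the test is defined. That is, either $\oH$ is nonsingular at some point of $\{A\theta=a\}\cap\cO$, or $\{A\theta=a\}\subset\Theta_*$. Otherwise both formulas are unavailable at almost every point of $\{A\theta=a\}\cap\cO$. The hypothesis $\rho=a$ always qualifies, by (\ref{sing}) below.

\begin{theorem}\label{seq}
Consider any sequence of null distributions, with true values $\theta_N$. Then $QLM\dto\chi^2(J)$ if either
\begin{enumerate}
\item[(a)] $N^{-1}\sum_iE(m_is_i')\to0$, or
\item[(b)] $N\lambda_{\min}(-\oH(\theta_N))\to\infty$.
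\end{enumerate}
\end{theorem}

Under correct specification $E(m_is_i')$ is exactly zero. This gives part (i) of the next result, which is Theorem 4 of K2025 when $\Theta_0$ is a neighbourhood of $\theta_*$. Parts (ii) and (iii) cover misspecification and heterogeneity.

\begin{theorem}\label{size}
For every $\alpha\in(0,1)$,
\[
\lim_{N\to\infty}\ \sup\ \big|\Pr\{QLM>\chi^2_{J,\alpha}\}-\alpha\big|=0,
\]
where the supremum is over the null distributions of any of the following kinds.
\begin{enumerate}
\item[(i)] The likelihood is correctly specified: $u_i\sim N(0,\Phi(\theta_0))$ given $x_i$.
\item[(ii)] The blocks $(x_i,\xi_i),\varepsilon_{i,2},\dots,\varepsilon_{i,T}$ are independent with mean zero, $\Var\xi_i=\omega$ and $\Var\varepsilon_i=\Psi$. Their distributions are otherwise arbitrary and may vary with $i$ and $t$.
\item[(iii)] As in (ii), but $\Var\varepsilon_i=\sigma_i^2\Psi$ with $N^{-1}\sum_i\sigma_i^2=1$. If $T=4$, we assume here that $\omega\le K(1-\rho)^2$ and that $\Theta_0$ is a sufficiently small neighbourhood of $\theta_*$.
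\end{enumerate}
\end{theorem}

The bound on $\omega$ in (iii) says that the individual effect $\xi_i/(1-\rho)$ has bounded variance. Since $a$ varies with $\theta_0$, the theorem also gives uniformly correct coverage for the confidence sets obtained by inverting the test.

Heterogeneity cannot be left completely unrestricted.

\begin{proposition}\label{counter}
Consider the FE test of $H_0:\rho=1$ with $T=4$. There are null distributions with $\theta_0=\theta_*$, and with errors that are normal and independent over $i$ and $t$, for which $\limsup_N\Pr\{QLM>\chi^2_{1,\alpha}\}>\alpha$ for some $\alpha$.
\end{proposition}

The distortion in our example is very small. Its only purpose is to show that moment and smoothness conditions alone cannot give the theorem for misspecified likelihoods.

Finally we turn to power in the worst case setting of Bun and Kleibergen (2022) and K2025. Imposing time series homoskedasticity (TSH) means setting $z_1=\dots=z_n$ in the likelihood and replacing $\cL$, also in (\ref{AS}), by the span of $I$ and $\iota\iota'$.

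\begin{theorem}\label{power}
In the FE model let the data be i.i.d.\ normal with true value $\theta_*\in\operatorname{int}\Theta$, and test $H_0:\rho=a=1-\kappa N^{-1/4}$ with $\kappa\ne0$. Put
\[
\gamma=\begin{cases}T(T-1)(T-2)(T-3)/36&\text{if TSH is not imposed,}\\ T(T-1)(T-2)(2T-3)/72&\text{if TSH is imposed.}\end{cases}
\]
Then $QLM$ and the GMM Anderson--Rubin statistic $Q(m_i(a))$ have noncentral $\chi^2$ limits with noncentrality $\gamma\kappa^4$, and with $1$ and $\dim m_i$ degrees of freedom respectively. The largest noncentrality attainable by $Q(w'm_i(a))$ with a fixed vector $w$ is also $\gamma\kappa^4$. The same holds if the outer products in $Q$ are centered.
\end{theorem}

This covers Theorems 5--8 and Corollary 1 of K2025. It also gives a closed form for the noncentrality in Theorem 5, which is left there as a probability limit.

\section{Concluding remarks}

The expected Hessian turns the QLM statistic into a self-normalized combination of moment functions whose distribution is regular at the unit root. Uniform validity then depends on whether the estimated weights are asymptotically independent of these functions. For a correctly specified likelihood they always are, and one need not even locate the singular points. As in K2025, we have used the first-order conditions of the restricted QMLE. The results therefore do not cover an estimator computed under a binding constraint $\omega\ge0$.

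\appendix
\section{Proofs}

Let $B_r=L(I-rL)^{-1}$ and $B=B_1$. Then $B+B'=\iota\iota'-I$ and $(BB')_{jk}=\min(j,k)-1$. With $\phi=1-r$ we have $(I-rL)(I-L)^{-1}=I+\phi B$ and
\begin{equation}\label{Omega}
\Omega:=(I+\phi B)(I+\phi B)'=rI+\phi\iota\iota'+\phi^2BB'.
\end{equation}
Let $P_\Phi$ be the orthogonal projection of symmetric matrices onto $\cL$ for the inner product $\langle M_1,M_2\rangle=\tr(\Phi^{-1}M_1\Phi^{-1}M_2)$. Put $\Pi M=M-P_IM$ and $G=\Pi(BB')$. As $n\ge3$, the off-diagonal entries of $BB'$ are not all equal, so $G\ne0$.

\begin{lemma}\label{rep}
On $\cO$ the matrix $\cI$ is positive definite and $E_\theta(m_i(r)s_i(\theta)')=0$. There is a polynomial map $c$, free of $\tau$, which vanishes at $\theta\in\cO$ if and only if $\oH(\theta)$ is singular, such that
\begin{equation}\label{key}
QLM=Q\begin{pmatrix}c(\wt\theta)'m_i(\wt r)\\ b_i(\wt\theta)\end{pmatrix}
\end{equation}
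whenever $\wt\theta\in\cO$ and $c(\wt\theta)\ne0$. If $\wt\theta\in\Theta_*$, then (\ref{key}) holds with a constant vector $c_*\neq0$ in place of $c(\wt\theta)$.
\end{lemma}

\noindent\textbf{Proof of lemma \ref{rep}:}
Drop the index $i$ and write $u=u(\theta)$. For a symmetric matrix $M$ and a vector $w$ put
\[
S(M,w)=\tfrac12\langle M,uu'-\Phi\rangle+x\,w'\Phi^{-1}u .
\]
The formula for normal fourth moments gives
\begin{equation}\label{cov}
E_\theta[S(M_1,w_1)S(M_2,w_2)]=\tfrac12\langle M_1,M_2\rangle+\tau w_1'\Phi^{-1}w_2 .
\end{equation}
The components of $s$ are a basis of $\{S(M,w):M\in\cL,\ w\in\mathbb R\iota\}$, so $\cI$ is positive definite. By (\ref{cov}), the functions $S(M,w)$ that are orthogonal to $s$ are exactly the forms (\ref{AS}), with $C=\frac12\Phi^{-1}M\Phi^{-1}$ and $h=\Phi^{-1}w$. Their constant term $-\tr(C\Phi)$ vanishes because $\Phi\in\cL$. The space (\ref{AS}) is invariant under $u\mapsto u-px\iota$, which only changes $h$ to $h-2pC\iota$. Hence these functions are exactly the linear combinations of $m(r)$. In particular $E_\theta(ms')=0$.

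Let $e=l_r-\beta's$ be the residual from the $E_\theta$-regression of $l_r$ on $s$. We have $L\wt y=B_r(u+px\iota)$, $\tr B_r=0$ and $\partial\Phi/\partial r\in\cL$. So, up to a linear combination of $s$,
\[
l_r=u'\Phi^{-1}L\wt y=S(M_\theta,\,pB_r\iota),\qquad M_\theta=B_r\Phi+\Phi B_r' .
\]
By (\ref{cov}) the two arguments of $S$ are projected separately. Thus $e=u'Cu+x\,h'u$ with
\begin{equation}\label{C}
C=\tfrac12\Phi^{-1}(M_\theta-P_\Phi M_\theta)\Phi^{-1},\qquad
h=p\,\Phi^{-1}\Big(I-\frac{\iota\iota'\Phi^{-1}}{\iota'\Phi^{-1}\iota}\Big)B_r\iota .
\end{equation}
These are rational functions of $\theta$, free of $\tau$, whose denominators do not vanish on $\cO$. Hence $e=c(\theta)'m(r)/\Delta(\theta)$ for polynomials $c$ and $\Delta$, with $\Delta\neq0$ on $\cO$.

The matrix $\oH$ is singular if and only if $\nu=\Var_\theta e$ is zero, that is, if and only if $c=0$. Otherwise partitioned inversion gives
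\[
-A\oH^{-1}\begin{pmatrix}l_r\\ s\end{pmatrix}=\begin{pmatrix}e/\nu\\ b-A_2\beta e/\nu\end{pmatrix}.
\]
This is an invertible linear transformation of $(c'm,b')'$, which proves (\ref{key}).

It remains to consider (\ref{qlm1}). At $(r,d_*)$, equation (\ref{Omega}) gives $\Phi=\sigma^2[\Omega-\phi^2(BB'+\iota\iota')]$. So $l$ is the normal log density of $(I-L)\wt y$ with covariance matrix $\sigma^2[I-\phi^2(BB'+\iota\iota')+O(\phi^3)]$. Therefore, at $\theta_*$,
\[
l_r=0,\qquad \tfrac12l_{rr}=-\sigma^2S(BB'+\iota\iota',0).
\]
As $l_r=0$, the Bartlett identities read $E_{\theta_*}l_{rrd}=-E_{\theta_*}(l_{rr}s)$ and $E_{\theta_*}l_{rrrr}=-3E_{\theta_*}l_{rr}^2$. So $-\mathcal H$ is the covariance matrix of $(\frac12l_{rr},s')'$, and the argument above applies with $\frac12l_{rr}$ in place of $l_r$. The residual is now $-u'Gu/(2\sigma^2)$, and $u'Gu=c_*'m(1)$ with $c_*\ne0$.\hfill$\square$

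\bigskip
\noindent\textbf{Proof of theorem \ref{seq}:}
It suffices to show that every subsequence has a further subsequence along which the conclusion holds. So we may assume that $\theta_N=(\rho_N,\delta_N')'\to\theta_\infty\in\Theta_0$, and that $\tau$ and the matrix in (R2) converge. By (R1), $Em_i=0$ and $\sum_iEs_i=0$. Lyapunov's theorem gives
\[
(Z_N,W_N):=N^{-1/2}\sum_i(m_i,s_i)\dto(Z,W),
\]
a centered normal vector with nonsingular covariance matrix. Note that $m_i(\wt r)=m_i$, because $\wt r=\rho_N$.

\emph{Step 1: the nuisance parameters.} The function $N^{-1}\sum_il_i(\theta)$ and its derivatives are affine in the sample second moments, with coefficients that are continuous on $\Theta$. Hence they converge uniformly in probability to their $E_{\theta_\infty}$-expectations. By the Kullback--Leibler inequality, $\theta_\infty$ is the only maximizer of $E_{\theta_\infty}l_i(\theta)$ with $r=\lim\rho_N$. Since $\wt r=\rho_N$ and $\sum_il_i(\wt\theta)\ge\sum_il_i(\theta_N)$, it follows that $\wt\theta\to\theta_\infty$ in probability.

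Write $\wt d=\delta_N+N^{-1/2}FX_N$, where the columns of $F$ are a basis of $\ker A_2$. (Take $F=I$ if $J=1$. If $H_0$ is simple, $X_N$ is absent.) With $\cI=\cI(\theta_\infty)$, the mean value theorem gives
\[
N^{-1/2}\sum_is_i(\wt\theta)=W_N-(\cI+o_p(1))FX_N .
\]
With probability tending to one, $F'$ annihilates the left side. As $A_2F=0$, we obtain, jointly with $Z_N\dto Z$,
\[
X_N\dto X=(F'\cI F)^{-1}F'W,\qquad N^{-1/2}\sum_ib_i(\wt\theta)\dto Y=A_2\cI^{-1}W .
\]
The difference $b_i(\wt\theta)-b_i$ is a quadratic polynomial in $(x_i,u_i)$ whose coefficients are $o_p(1)$ and do not depend on $i$. So by (R1), (R3) and the law of large numbers, the sample second moment matrix of $(m_i,b_i(\wt\theta))$ converges in probability to the covariance matrix of $(Z,Y)$, which is nonsingular.

\emph{Step 2: the weights.} Define $c_N(\zeta)=c(\rho_N,\delta_N+N^{-1/2}F\zeta)$, or $c_N\equiv c_*$ if the null set lies in $\Theta_*$. This is a nonzero polynomial map of bounded degree. Divide it by its largest absolute coefficient and call the result $q_N$. Along a subsequence, the coefficients of $q_N$ converge to those of a nonzero polynomial map $q$. Then $q_N(X_N)\dto q(X)$, jointly with the limits above. As $X$ has a density, $q(X)\ne0$ almost surely.

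By Lemma \ref{rep} and the invariance of $Q$, with probability tending to one $QLM$ is given by (\ref{key}) with weights $q_N(X_N)$. For a fixed vector $k\ne0$, let $R(k)$ be the quadratic form of $(k'Z,Y')'$ in the inverse of its covariance matrix, so that $R(k)\sim\chi^2(J)$. The continuous mapping theorem gives
\[
QLM\dto R(q(X)).
\]

\emph{Step 3: conditioning.} Under (a), $Z$ and $W$ are independent, and
\[
R(q(X))=\frac{(q(X)'Z)^2}{q(X)'\Var(Z)\,q(X)}+Y'\Var(Y)^{-1}Y .
\]
Given $W$, the first term is $\chi^2(1)$. The second term is a function of $W$ and is $\chi^2(J-1)$. So the sum is $\chi^2(J)$.

Under (b), $N^{1/2}\|c(\theta_N)\|\to\infty$, because $\lambda_{\min}(-\oH)\le\Var_\theta e=O(\|c(\theta)\|^2)$ on $\Theta_0$. The constant term of $c_N$ is $c(\theta_N)$ and its other coefficients are $O(N^{-1/2})$. Hence $q$ is constant, and again $R(q(X))\sim\chi^2(J)$.\hfill$\square$

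\bigskip
\noindent\textbf{Proof of theorem \ref{size}:}
It suffices to show that every sequence in the class, indexed by any increasing sample sizes, has a subsequence that satisfies (a) or (b).

(i) Here $E(m_is_i')=0$ by Lemma \ref{rep}.

(ii) Substituting $u_i=\xi_i\iota+\varepsilon_i$ in (\ref{AS}) gives $f=\varepsilon_i'C\varepsilon_i+(2\xi_iC\iota+x_ih)'\varepsilon_i$. As $C$ has zero diagonal, each monomial has its two factors in different independent blocks. Their joint cumulant with any two further variables is therefore zero. So $E[fS(M,w)]$ has the value it would have for normal data:
\[
E[fS(M,w)]=\tr(C\Phi_i\Phi^{-1}M\Phi^{-1}\Phi_i)+\tau h'\Phi_i\Phi^{-1}w .
\]
For $M\in\cL$ and $w\in\mathbb R\iota$, this vanishes whenever $\Phi_i$ is a multiple of $\Phi$. Hence (a) holds.

(iii) Pass to a subsequence with $\theta_N\to\theta_\infty$. If $\oH(\theta_\infty)$ is nonsingular, then (b) holds. Otherwise we claim that $\omega=0$ at $\theta_\infty$. The $\sigma_i^2$ are bounded by (R1), so the claim implies that $\Phi_i-\sigma_i^2\Phi=(1-\sigma_i^2)\omega\iota\iota'\to0$ uniformly in $i$. The last display then gives (a).

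By (\ref{C}), singularity requires $M=M_\theta\in\cL$. Since $M_{jk}=r^{j-k-1}\psi_k+\omega[(B_r\iota)_j+(B_r\iota)_k]$ for $j>k$, the following differences must then vanish:
\begin{equation}\label{sing}
\begin{aligned}
M_{31}-M_{21}&=r\omega-(1-r)\psi_1,\\
M_{32}-M_{31}&=\psi_2-r\psi_1+\omega,\\
M_{42}-M_{41}&=r(\psi_2-r\psi_1)+\omega\qquad(T\ge5).
\end{aligned}
\end{equation}
If $T\ge5$, the last two give $\omega=0$ or $r=1$. If $T=4$, the first one and $0\le\omega\le K(1-r)^2$ give $r=1$, provided that $K|r(1-r)|<\psi_1$ on $\Theta_0$. When $r=1$, the first one gives $\omega=0$.\hfill$\square$

\bigskip
The remaining proofs concern the FE test of $H_0:\rho=a$. There $QLM=Q(u_i'\wt Cu_i)$, where $\wt C$ is the matrix $C$ of (\ref{C}) at $\wt\theta$. Let $\overline U=N^{-1}\sum_iu_iu_i'$. The first-order conditions and (\ref{C}) give, as $\wt\Phi\to I$,
\begin{equation}\label{FE}
\wt\Phi=P_{\wt\Phi}\overline U,\qquad \wt C=\tfrac12\Pi M_{\wt\theta}+o(\|\Pi M_{\wt\theta}\|).
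\end{equation}
The second relation holds because $M-P_\Phi M=\Pi M-P_\Phi\Pi M$ and $P_I\Pi=0$.

\bigskip
\noindent\textbf{Proof of proposition \ref{counter}:}
Let $\rho=1$ and let $N$ be even. Give the $j$th component of $u_i=\varepsilon_i$ the variance $1+(-1)^ig_j$, where $(g_1,g_2,g_3)=(\frac13,\frac12,\frac14)$. Then (R1)--(R3) hold with $\Phi(\theta_0)=I$. The distinct entries of $N^{1/2}(\overline U-I)$ converge to independent centered normal variables $Z_{jk}$. We have $\Var Z_{jj}=2(1+g_j^2)$, and $Z=(Z_{21},Z_{31},Z_{32})'$ has covariance matrix $V=\diag(28,26,27)/24$. Put $U=\iota'Z$ and $D=Z_{22}-Z_{11}$. Then $\nu:=\Var U=81/24<\Var D$.

By (\ref{FE}), $N^{1/2}(\wt\omega,\wt\psi_2-\wt\psi_1)\dto(U/3,D)$. The map $\Pi$ deletes the diagonal and centers the off-diagonal entries. So by (\ref{sing}) with $r=1$, the entries of $6N^{1/2}\wt C$ below the diagonal converge to $q=(-U-D,\,-D,\,U+2D)'$. Hence $QLM\dto Q_\infty=(q'Z)^2/q'Vq$.

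Given $(U,D)$, the vector $Z$ has mean $V\iota U/\nu$ and covariance matrix $V-V\iota\iota'V/\nu$. Also $q'V\iota=-U/24$. Therefore
\[
E(Q_\infty\mid U,D)-1=\frac{U^2(U^2/\nu-1)}{81\,(55U^2+164UD+162D^2)} .
\]
Write $D/U=\lambda t$ with $\lambda=(\Var D/\nu)^{1/2}>1$. Then $t$ is standard Cauchy and $E(U^2/\nu\mid t)=2/(1+t^2)$. Moreover $55+164\lambda t+162\lambda^2t^2=162\lambda^2|t-t_0|^2$, where $\operatorname{Im}t_0>0$ and $|\operatorname{Re}t_0|=41/(81\lambda)<1$. So $EQ_\infty-1$ is a positive multiple of
\[
\int_{\mathbb R}\frac{1-t^2}{(1+t^2)^2}\,\frac{dt}{|t-t_0|^2}
=\frac{\pi}{\operatorname{Im}t_0}\operatorname{Re}\frac1{(1-\mathrm it_0)^2}>0 .
\]
The equality is Poisson's formula for the bounded harmonic function $\operatorname{Re}(1-\mathrm it)^{-2}$ on the upper half plane. The inequality holds because $|\arg(1-\mathrm it_0)|<\pi/4$. Thus $EQ_\infty>1$. It follows that $\Pr\{Q_\infty>k\}>\Pr\{\chi^2(1)>k\}$ at some continuity point $k>0$.\hfill$\square$

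\bigskip
\noindent\textbf{Proof of theorem \ref{power}:}
Lemma \ref{rep} and (\ref{FE}) hold, with the same proofs, when TSH is imposed. Rescale so that $\sigma^2=1$, and put $r=a$, so that $\phi^2=\kappa^2N^{-1/2}$. Then $u_i=(I+\phi B)\varepsilon_i\sim N(0,\Omega)$, and $\Pi\Omega=\phi^2G$ by (\ref{Omega}).

We may take $m_i$ to be the coordinates of $\Pi(u_iu_i')$ in a basis of the range of $\Pi$ that is orthonormal for the Frobenius norm.\footnote{The moment vector in K2025 is $P\vech((I-L)u_iu_i'(I-L)')$, where $P$ has full row rank. As a linear function of $u_iu_i'$ it has kernel spanned by $I$ and $\iota\iota'$. So under TSH it is an invertible transformation of $m_i$.} Identifying $G$ with its coordinates, we get
\[
N^{-1/2}\sum_im_i\dto N(\kappa^2G,\,2I).
\]
The sample second moment matrix of the $m_i$, centered or not, converges to $2I$. So $Q(m_i)$ has limiting noncentrality $\kappa^4\|G\|^2/2$. That of $Q(w'm_i)$ is $\kappa^4(w'G)^2/(2\|w\|^2)$. By the Cauchy--Schwarz inequality its maximum is $\kappa^4\|G\|^2/2$, attained at $w=G$.

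The QLM statistic uses this direction in the limit. Indeed, $\wt\theta\to\theta_*$ in probability as in Step 1, by comparison with $(a,d_*)$. Both $\overline U$ and $\Omega$ are within $O_p(\phi^2)$ of $rI+\phi\iota\iota'\in\cL$, so (\ref{FE}) gives $\wt\Phi=\Omega+O_p(\phi^2)$. Since $B_r(I+\phi B)=B$,
\[
M_{\wt\theta}=B+B'+2\phi BB'+O_p(\phi^2).
\]
As $B+B'\in\cL$, it follows from (\ref{FE}) that $\wt C/\phi\to G$ in probability.

It remains to compute $\|G\|^2/2$. Without TSH, $\Pi$ deletes the diagonal of $BB'$ and centers the other entries. The value $j-1$ occurs $n-j$ times below the diagonal, so
\[
\tfrac12\|G\|^2=\sum_{j=1}^n(n-j)j^2-\binom n2^{-1}\Big(\sum_{j=1}^n(n-j)j\Big)^2=\frac{n(n^2-1)(n-2)}{36}.
\]
With TSH, the diagonal $0,1,\dots,n-1$ is centered instead of deleted, which adds $n(n^2-1)/24$. Setting $n=T-1$ gives $\gamma$ in both cases.\hfill$\square$

\section*{References}
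{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Ahn, S.C. and P. Schmidt (1995). Efficient estimation of models for dynamic panel data. \emph{Journal of Econometrics} 68, 5--27.

Alvarez, J. and M. Arellano (2022). Robust likelihood estimation of dynamic panel data models. \emph{Journal of Econometrics} 226, 21--61.

Amemiya, Y. and T.W. Anderson (1990). Asymptotic chi-square tests for a large class of factor analysis models. \emph{Annals of Statistics} 18, 1453--1463.

Andrews, D.W.K., X. Cheng and P. Guggenberger (2020). Generic results for establishing the asymptotic size of confidence sets and tests. \emph{Journal of Econometrics} 218, 496--531.

Andrews, D.W.K. and P. Guggenberger (2017). Asymptotic size of Kleibergen's LM and conditional LR tests for moment condition models. \emph{Econometric Theory} 33, 1046--1080.

Bottai, M. (2003). Confidence regions when the Fisher information is zero. \emph{Biometrika} 90, 73--84.

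Browne, M.W. and A. Shapiro (1988). Robustness of normal theory methods in the analysis of linear latent variate models. \emph{British Journal of Mathematical and Statistical Psychology} 41, 193--208.

Bun, M.J.G. and F. Kleibergen (2022). Identification robust inference for moments-based analysis of linear dynamic panel data models. \emph{Econometric Theory} 38, 689--751.

Dufour, J.-M., E. Renault and V. Zinde-Walsh (2013). Wald tests when restrictions are locally singular. arXiv:1312.0569.

Ekvall, K.O. and M. Bottai (2022). Confidence regions near singular information and boundary points with applications to mixed models. \emph{Annals of Statistics} 50, 1806--1832.

Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. \emph{Econometrica} 73, 1103--1123.

Kruiniger, H. (2013). Quasi ML estimation of the panel AR(1) model with arbitrary initial conditions. \emph{Journal of Econometrics} 173, 175--188.

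Kruiniger, H. (2025). Uniform Quasi ML based inference for the panel AR(1) model. arXiv:2508.20855.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In U. Grenander (ed.), \emph{Probability and Statistics}, 213--234. Wiley.

Rotnitzky, A., D.R. Cox, M. Bottai and J. Robins (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli} 6, 243--284.

Shedden, M. and K.O. Ekvall (2026). Near-boundary asymptotics for profile score statistics. arXiv:2610.33912.
\par}

\end{document}
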